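\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assu}{Assumption}

\newcommand{\FDP}{\operatorname{FDP}}
\newcommand{\FDR}{\operatorname{FDR}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Corr}{\operatorname{Corr}}
\newcommand{\Ho}{\mathcal{H}_0}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{Bounding the False Discovery Rate of Selective SeqStep+\\
by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Li and Cand\`es on the false
discovery rate (FDR) of Selective SeqStep+ with exchangeable null $p$-values.
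Double counting replaces the martingale, the Cauchy--Schwarz inequality
replaces a chain of optimization problems, and one example shows that both
bounds of the theorem are asymptotically sharp. The second bound, which
involves a correlation parameter, is false as originally stated when that
parameter is small. We find the exact range of nonnegative correlation
parameters in which it is true and prove it unchanged there. Outside this
range we prove it with a necessary correction of order $1/n$, where $n$ is the
number of nulls. The same counting lemma gives a three-line proof of the bound
of Li and Cand\`es for almost independent $p$-values.
\end{abstract}

\section{Introduction}

Barber, Cand\`es and Samworth \cite[Appendix A]{BCS} introduce their proofs
with these words:
\begin{quote}
Whereas all proofs of FDR control for the knockoff methods thus far have
relied on martingale arguments [\dots], here we will prove our main theorem
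using a novel leave-one-out argument.
\end{quote}
We carry their idea over to exchangeable $p$-values. The question comes from
Li and Cand\`es \cite{LC}, who select variables by feeding the output of the
conditional randomization test \cite{CFJL} into Selective SeqStep+ \cite{BC}.
Such $p$-values are dependent, and one needs to know how much this can cost.

Formally, let $p_1,\dots,p_p$ be $p$-values listed in a fixed order, and let
$\Ho\subset[p]=\{1,\dots,p\}$ be the set of nulls, of size $n\ge1$. For a
selected set $\hat{\mathcal S}$, put
\[
\FDP=\frac{|\hat{\mathcal S}\cap\Ho|}{|\hat{\mathcal S}|\vee1},
\qquad \FDR=\E[\FDP].
\]
The symbols $\vee$ and $\wedge$ denote maximum and minimum, and $x_+=x\vee0$.

\subsection{Selective SeqStep+}

Fix $c,q\in(0,1)$ and write
\[
r=\frac{(1-c)q}{c},\qquad s=q+c(1-q)=c(1+r),\qquad \beta=\frac{s}{1-s}.
\]
Note that $1-s=(1-c)(1-q)$. Call $p_j$ \emph{small} if $p_j\le c$ and
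\emph{large} otherwise, and let $A$ be the set of indices of the small
$p$-values. An index $k\in[p]$ \emph{passes} if
\begin{equation}\label{eq:pass}
1+|[k]\setminus A|\le r\,\bigl(|[k]\cap A|\vee1\bigr).
\end{equation}
Let $\hat k$ be the last index that passes, or $0$ if none does. Selective
SeqStep+ selects $\hat{\mathcal S}(A)=[\hat k]\cap A$. Its FDR is at most $q$
when the null $p$-values are valid and independent of each other and of the
nonnulls \cite{BC}.

\subsection{The exchangeability theorem}

The theorem that concerns us is set under a weaker assumption.

\begin{assu}\label{assu}
Each null $p$-value is stochastically at least as large as a uniform variable.
Given the nonnull $p$-values, the law of the null $p$-values is invariant
under permutations.
\end{assu}

Theorem 4 of \cite{LC} makes three assertions. The first is that
Assumption~\ref{assu} implies
\begin{equation}\label{eq:first}
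\FDR\le q+c(1-q).
\end{equation}
The second is that the further condition
\begin{equation}\label{eq:corr}
\Corr\bigl(\one\{p_i\le c\},\one\{p_j\le c\}\bigr)\le\rho
\quad\text{for all distinct }i,j\in\Ho
\end{equation}
implies
\begin{equation}\label{eq:second}
\FDR\le q+\varepsilon,\qquad
\varepsilon=\left(\frac{\delta}{1+\beta\delta}
\left[\frac{c}{1-c}-\frac{c-c\delta}{1-c+c\delta}\,q\right]\right)\wedge c(1-q),
\end{equation}
where $\delta=\rho s/(c(1-q))$. The third is that both bounds are
asymptotically sharp. We take $\rho\ge0$ throughout.\footnote{This is implicit
in \cite{LC}. A negative $\rho$ forces $n\le1+1/|\rho|$, and it can make
$q+\varepsilon$ negative: take $c=0.1$, $q=0.01$ and ten nulls of which
exactly one is small, so that $\rho=-1/9$.}

The formula for $\varepsilon$ simplifies. Over a common denominator, the
square bracket equals $c(1-q)(1+\beta\delta)/(1-c+c\delta)$, so the first
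entry of the minimum is $(1-q)c\delta/(1-c+c\delta)$. This is at most $c(1-q)$
exactly when $\delta\le1$. Since $c\delta=(1-c)\beta\rho$, we get
\begin{equation}\label{eq:simple}
q+\varepsilon=\left(1-\frac{1-q}{1+\beta\rho}\right)\wedge s .
\end{equation}

\subsection{Difficulties and our contribution}

The only earlier proof we know is the original one \cite[Appendix B.1]{LC}. It
meets three difficulties.

The first is that $\hat k$ depends on the data. Li and Cand\`es adapt the
reverse supermartingale of \cite{BC} and use optional stopping to bound the
FDR in terms of the number $K$ of small nulls. We reach the same bound by
evaluating a finite sum in two ways.

The second is to maximize this bound over the law of $K$, and it accounts for
most of the original proof. For \eqref{eq:second}, that proof passes through
five optimization problems, reduces to three atoms by Carath\'eodory's
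theorem, and ends with a case analysis of Lagrange conditions. We apply the
Cauchy--Schwarz inequality once.

The third is sharpness, for which \cite{LC} uses two constructions and a
second martingale argument. We use one mixture of i.i.d.\ sequences and the
law of large numbers.

The shorter computation also shows that \eqref{eq:second} \emph{is false as
stated}. Section~\ref{sec:necessary} has a counterexample with five
$p$-values. The dividing line is the sign of
\begin{equation}\label{eq:kappa}
\kappa=c(1-q)-(s+2\beta)\rho .
\end{equation}
When $\kappa\le0$ we prove \eqref{eq:second} unchanged. When $\kappa>0$ we
show that it fails for infinitely many $n$, and we prove it with the extra
term $\kappa/((1-c)n)$. The first and third assertions are proved as stated.

\section{FDR bounds under dependence}

\subsection{Changing one $p$-value}

For $A\subset[p]$ and $j\in[p]$, define
\[
w_j(A)=\frac{\one\{j\in\hat{\mathcal S}(A\cup\{j\})\}}
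{|\hat{\mathcal S}(A\cup\{j\})|\vee1}.
\]
This is the share of the selected set that $j$ would make up if $p_j$ were
small. It does not depend on whether $j\in A$, and
\begin{equation}\label{eq:fdp}
\FDP(A)=\sum_{j\in A\cap\Ho}w_j(A).
\end{equation}
All the upper bounds below use only one fact about the procedure.

\begin{lemm}\label{lemm:flip}
For every $A\subset[p]$, we have $\sum_{j\notin A}w_j(A)\le r$.
\end{lemm}

\begin{proof}
Let $j\notin A$. By \eqref{eq:pass}, an index $k\ge j$ passes for $A\cup\{j\}$
if and only if
\[
|[k]\setminus A|\le r\,(1+|[k]\cap A|).
\]
This condition does not involve $j$. Let $\ell$ be the largest
$k\in\{0,\dots,p\}$ that satisfies it. Then
$w_j(A)=\one\{j\le\ell\}/(1+|[\ell]\cap A|)$ for every $j\notin A$, and the
sum equals $|[\ell]\setminus A|/(1+|[\ell]\cap A|)\le r$.
\end{proof}

The idea behind the lemma, that cutoffs obtained by changing different
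coordinates coincide, is due to Barber, Cand\`es and Samworth
\cite[Lemma 6]{BCS}. Soloff \cite[Lemma 3]{Soloff} proves an inequality of the
same shape for the boundary FDR of a different procedure, and Xiang and
Weinstein \cite{XW} use a related injection that changes one sign.

\subsection{Almost independent $p$-values}

As a first use of the lemma, we prove Theorem 3 of \cite{LC}.

\begin{theo}[Li and Cand\`es \cite{LC}]\label{theo:almost}
Let $B_j=\one\{p_j\le c\}$ and $a_j=\PP(B_j=1\mid B_i,\ i\ne j)$. If
$0\le c+\eta<1$ and $\PP(\max_{j\in\Ho}a_j\le c+\eta)\ge1-\tau$, then
\[
\FDR\le q\,\frac{c+\eta}{c}\,\frac{1-c}{1-c-\eta}+\tau .
\]
\end{theo}

\begin{proof}
Put $\lambda=(c+\eta)/(1-c-\eta)$. Since $\FDP\le1$, and $w_j=w_j(A)$ is a
function of $(B_i)_{i\ne j}$, equation \eqref{eq:fdp} and
Lemma~\ref{lemm:flip} give
\[
\FDR-\tau\le\sum_{j\in\Ho}\E\bigl[a_jw_j\one\{a_j\le c+\eta\}\bigr]
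\le\lambda\sum_{j\in\Ho}\E[(1-a_j)w_j]
=\lambda\,\E\sum_{j\in\Ho\setminus A}w_j\le\lambda r.\qedhere
\]
\end{proof}

\subsection{Under exchangeability}

We now come to the main result.

\begin{theo}[Theorem 4 of \cite{LC}, corrected]\label{theo:main}
Let $\rho\ge0$, and define $\kappa$ by \eqref{eq:kappa}.
\begin{itemize}
\item[(a)] Under Assumption~\ref{assu}, $\FDR\le q+c(1-q)$.
\item[(b)] Under Assumption~\ref{assu} and \eqref{eq:corr},
\[
\FDR\le q+\varepsilon+\frac{\kappa_+}{(1-c)n}.
\]
\item[(c)] There are examples satisfying Assumption~\ref{assu} and
\eqref{eq:corr} in which $\FDR\to q+\varepsilon$ as $n\to\infty$. For
$\delta\ge1$ this limit is $q+c(1-q)$, so both bounds are asymptotically
sharp.
\end{itemize}
\end{theo}

\begin{proof}[Proof of (a)]
Let $K=|A\cap\Ho|$ and condition on the nonnull $p$-values. Let $\mathcal A_k$
be the family of the $\binom nk$ sets that consist of the small nonnulls and
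$k$ nulls. Given also $K=k$, the set $A$ is uniform on $\mathcal A_k$, by
exchangeability. For $k\ge1$, removing $j$ from $A$ in \eqref{eq:fdp} and
applying Lemma~\ref{lemm:flip} gives
\[
\sum_{A\in\mathcal A_k}\FDP(A)
=\sum_{A'\in\mathcal A_{k-1}}\ \sum_{j\in\Ho\setminus A'}w_j(A')
\le r\binom{n}{k-1}=\frac{rk}{n+1-k}\binom nk .
\]
The FDP is at most $1$ and vanishes when $K=0$. Hence
\begin{equation}\label{eq:f}
\FDR\le\E f(K),\qquad f(k)=1\wedge\frac{rk}{n+1-k}.
\end{equation}
Adding $kf(k)\le k$ to $(n+1-k)f(k)\le rk$ gives $f(k)\le(1+r)k/(n+1)$. Since
$\E K\le cn$, we conclude that $\FDR\le(1+r)c=s$.
\end{proof}

\begin{proof}[Proof of (b)]
We bound $\E f(K)$. Each null is small with the same probability $t\le c$, and
we may assume $t=c$. Indeed, make each large null small with probability
$(c-t)/(1-t)$, independently. This cannot decrease $f(K)$, and the new
indicators have mean $c$ and covariances at most
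$\rho t(1-t)(1-c)^2/(1-t)^2\le\rho c(1-c)$. Thus
\begin{equation}\label{eq:moments}
\E K=cn,\qquad \Var K\le v:=c(1-c)\,n\,(1-\rho+\rho n).
\end{equation}

Write $1-f(K)=U/D$, where $U=(n+1-(1+r)K)_+$ and $D=n+1-K$. With $y=(1-s)n$,
\[
\E U\ge1+y,\qquad \E D=1+(1-c)n,\qquad \Cov(U,D)\le(1+r)v .
\]
For the last inequality, write $\Cov(U,D)=\frac12\E[(U-U')(D-D')]$ with an
independent copy $(U',D')$, and note that $U$ and $D$ are Lipschitz in $K$
with constants $1+r$ and $1$.

By Cauchy--Schwarz, $(\E U)^2\le\E[U/D]\,\E[UD]$. Using $(1-q)(1-c)n=y$ and
$sn=\beta y$, we obtain
\begin{align}
\frac{1-q}{1-\E f(K)}
&\le(1-q)\left(\frac{\E D}{\E U}+\frac{\Cov(U,D)}{(\E U)^2}\right)\notag\\
&\le\frac{1-q+y}{1+y}+\frac{s(1-\rho)y+\beta\rho y^2}{(1+y)^2}
=1+\beta\rho+\frac{\kappa y-q-\beta\rho}{(1+y)^2}.\label{eq:cs}
\end{align}
The last fraction is at most $\kappa_+/y$. Since $1/(x+z)\ge1/x-z$ for $x\ge1$
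and $z\ge0$,
\[
\FDR\le\E f(K)\le1-\frac{1-q}{1+\beta\rho}+\frac{\kappa_+}{(1-c)n}.
\]
Together with (a) and \eqref{eq:simple}, this proves (b).
\end{proof}

\begin{proof}[Proof of (c)]
By lowering $\rho$ if necessary, which leaves $\varepsilon$ unchanged, assume
$\delta\le1$. Let $\theta$ be a random variable with values in
$\{c-c\delta,\ c/s\}$ and mean $c$. Given $\theta$, draw an infinite i.i.d.\
sequence of null $p$-values, each uniform on $[0,c]$ with probability $\theta$
and uniform on $(c,1]$ otherwise. They are exchangeable and marginally
uniform. Condition \eqref{eq:corr} holds because the indicators have
covariance $\Var\theta=c\delta\,(c/s-c)=\rho c(1-c)$.

The $n$th example consists of $L=\lfloor\sqrt n\rfloor$ nonnull $p$-values
equal to $0$, followed by the first $n$ nulls. For large $n$ the index $L$
passes. Let $V$ and $W$ count the small and the large nulls up to $\hat k$, so
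that $\FDP=V/(L+V)$. On the event $\theta>0$, the strong law of large numbers
gives the following limits almost surely.
\begin{itemize}
\item Along the $n$ with $\hat k=p$, we have $V/n\to\theta$, so $\FDP\to1$.
\item Along the $n$ with $\hat k<p$, the index $\hat k+1$ does not pass, so
$W+2>r(L+V)$. Hence $W\to\infty$ and
$\FDP\ge rV/(W+2)\to r\theta/(1-\theta)$.
\end{itemize}
As $r\theta/(1-\theta)\le1$, we have $\liminf\FDP\ge r\theta/(1-\theta)$
almost surely, the case $\theta=0$ being trivial. By Fatou's lemma,
\[
\liminf_{n\to\infty}\FDR\ge1-\E\left[\frac{1-(1+r)\theta}{1-\theta}\right]
=1-\frac{1-s}{1-c+c\delta}=1-\frac{1-q}{1+\beta\rho}=q+\varepsilon .
\]
The first equality holds because the numerator has mean $1-s$ and vanishes at
$\theta=c/s$. Part (b) gives the matching upper limit.
\end{proof}

Some ingredients here are inherited. Inequality \eqref{eq:f}, the two values
of $\theta$ and the initial block of nonnulls all appear in \cite{LC}.
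Counting between adjacent layers of subsets is familiar from proofs of
Sperner's theorem, and our use of Cauchy--Schwarz is a weighted form of the
second moment method.

\section{Necessity of the correction}\label{sec:necessary}

Take five hypotheses, all null, with $c=1/5$ and $q=1/4$, so that $r=1$. Let
$K$ equal $0$, $1$ or $3$ with probabilities $4/15$, $9/15$ and $2/15$. Given
$K$, choose $A$ uniformly among the sets of size $K$. Draw the $p$-values
independently, uniformly on $[0,c]$ for indices in $A$ and uniformly on
$(c,1]$ for the others.

Since $\E K=5c$ and $\E[K(K-1)]=20c^2$, the $p$-values are marginally uniform
and \eqref{eq:corr} holds with $\rho=0$. So \eqref{eq:second} asserts that
$\FDR\le1/4$. But the procedure makes a selection whenever $K=3$, and also
when $A=\{1\}$. It makes none otherwise, and therefore
\[
\FDR=\frac{2}{15}+\frac{9}{15}\cdot\frac15=\frac{19}{75}>\frac14 .
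\]
The argument in \cite[Appendix B.1.2]{LC} works with
$\tilde\rho=\rho+(1-\rho)/p$, and its last step replaces $\tilde\rho$ by
$\rho$ using an inequality that goes the other way.

The example is not isolated. The next result is proved in
Appendix~\ref{app} and is not needed for Theorem~\ref{theo:main}.

\begin{prop}\label{prop}
Let $\rho\ge0$ and $\kappa>0$. There is a constant $C=C(c,q,\rho)>0$ such
that, for infinitely many $n$, some $p$-values with $n$ nulls satisfy
Assumption~\ref{assu} and \eqref{eq:corr} and have
$\FDR\ge q+\varepsilon+C/n$.
\end{prop}

Thus \eqref{eq:second} is valid for all $n$ if and only if
$\rho\ge c(1-q)/(s+2\beta)$, and below this threshold the correction in
Theorem~\ref{theo:main}(b) has the right order.

\section{Discussion}

\paragraph{Size of the correction}
Li and Cand\`es recommend $c=0.1$ and work at level $q=0.1$. For these values
the extra term vanishes once $\rho\ge0.137$ and never exceeds $0.1/n$. It has
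no practical effect in the problems they study, which have a hundred or more
variables.

\paragraph{Orderings that depend on the data}
Lemma~\ref{lemm:flip} is deterministic, but the counting argument needs the
small nulls to be placed uniformly among the null positions. This can fail
when the same data determine the order. Zhang \cite{Zhang} studies the
knockoff+ threshold with scores ordered by magnitude, and finds that the FDR
can then be close to one for exchangeable, pairwise uncorrelated scores.

\appendix

\section{Proof of Proposition~\ref{prop}}\label{app}

We show that \eqref{eq:f} and \eqref{eq:cs} can both be attained up to
rounding. Below, $n$ is large and the constants in $O(\cdot)$ depend only on
$c,q,\rho$.

\paragraph{Realizing a law of $K$.}
Let $K$ take values in $\{0,\dots,n\}$ and satisfy \eqref{eq:moments}.
Generate $n$ null $p$-values from $K$ as in Section~\ref{sec:necessary}, and
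place $\lceil(n+1)/r\rceil$ nonnulls after them. With
\[
R=K\vee\lceil(n+1-K)/r\rceil,
\]
set the first $R-K$ nonnull $p$-values to $0$ and the rest to $1$. The
nonnulls are functions of $K$, so Assumption~\ref{assu} holds, and
\eqref{eq:corr} follows from \eqref{eq:moments}. The index $n+R-K$ passes and
no small $p$-value comes after it. Hence $\FDP=K/R$, which would equal $f(K)$
if the ceiling were removed.

\paragraph{The case of equality.}
Let $b=(n+1)/(1+r)$ and $a=cn-v/(b-cn)$. Then $b/n\to c/s\in(c,1)$. Since
$\kappa>0$ implies $\delta<1$, also $a/n\to c-c\delta\in(0,c]$. Let $K^*$ take
the values $a$ and $b$ and have mean $cn$. Its variance is $(cn-a)(b-cn)=v$.
For $K^*$, the variable $U$ equals $n+1-(1+r)K^*$ and is nonzero at only one
atom, so every step of \eqref{eq:cs} is an equality. Therefore
\[
\E f(K^*)=q+\varepsilon+\frac{\gamma}{n}+O(n^{-2}),\qquad
\gamma=\frac{\kappa}{(1-c)(1+\beta\rho)^2}>0 .
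\]

\paragraph{Rounding.}
Fix $\eta\in(0,1)$. For any real $x$, the integers $m$ with
$\lceil mx\rceil-mx<\eta$ occur with bounded gaps. For rational $x$, take
multiples of the denominator. For irrational $x$, the multiples of $x$ are
dense modulo $1$, so a long enough block of consecutive multiples meets every
open arc of length $\eta$, and so does each translate of that block.

Taking $x=1/(1+r)$, we may restrict to the infinitely many $n$ for which
$b'=\lceil b\rceil<b+\eta$. Call an integer $k$ \emph{good} if
$\lceil(n+1-k)/r\rceil<(n+1-k)/r+\eta$. Taking $x=1/r$, there is a $G$, not
depending on $n$, such that every interval of length $G$ contains a good
integer. We now modify $K^*$ twice.

First move its atoms to $b'$ and $a'=cn-(v-G^2)/(b'-cn)$, with weights that
keep the mean at $cn$. The variance becomes $v-G^2$. Each atom moves by
$O(\eta)+o(1)$. The atoms are a distance of order $n$ apart, so the weights
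change by $(O(\eta)+o(1))/n$. Since $f$ has Lipschitz constant $O(1/n)$, the
mean of $f$ also changes by $(O(\eta)+o(1))/n$.

Next split the atom $a'$ between a good integer in $[a'-G,a']$ and one in
$[a',a'+G]$, preserving the mean. This adds at most $G^2$ to the variance. It
does not decrease the mean of $f$, because $f$ is convex on $[0,b]$.

The resulting $K$ takes values in $\{0,\dots,n\}$ and satisfies
\eqref{eq:moments}. At $b'$ we have $K/R=1=f(K)$. At the good integers,
$(n+1-K)/r$ is of order $n$, so $K/R\ge f(K)-O(\eta/n)$. Altogether,
\[
\FDR=\E[K/R]\ge q+\varepsilon+\frac{\gamma-O(\eta)-o(1)}{n}.
\]
Choosing $\eta$ small proves the proposition with $C=\gamma/2$. \qed

\end{document}
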